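\documentclass[prl,showpacs,amsmath,amssymb]{revtex4}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Optimal zero-free sector for the random matrix model of RNA\\ with a repulsive Penner interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The partition function of the one-matrix model of homo-RNA with a Penner interaction is a polynomial in the base pairing weight $v$. It is proved to have no zero with $\re v\ge0$, for every length $L$, matrix size $N$ and Penner coupling $t''\ge0$. This holds for the full matrix integral and for the even partition function studied by Garg, Bhadola and Deo. The angle $\pi/2$ cannot be increased: for fixed $N$ and $t''>0$ with $Nt''/2$ not an integer, every wider sector about the positive axis contains a positive fraction of the zeros at large $L$. For $t''\ge0$ the specific heat per base and each of its derivatives are bounded at every positive temperature, uniformly in $L$, $N$ and $t''$. The kink and double peak seen numerically in this model therefore cannot develop into a phase transition at positive temperature.
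\end{abstract}

\pacs{02.10.Yn, 05.70.Fh, 87.10.-e}

\maketitle

The matrix model of Orland and Zee \cite{OZ,VOZ} sums over RNA structures with a weight that depends on their genus. Garg, Bhadola and Deo \cite{GBD} added a logarithmic (Penner) term to its potential and solved the resulting one-matrix model at special values of the coupling. For lengths up to $160$ they found a kink in the first derivative of the specific heat and, at $N=1$, a double peak in the second. They compared these curves with those of glassy RNA models. Later work continued the analysis numerically and raised the possibility of a phase transition \cite{BGD,BD}.

A thermal transition requires complex zeros of the partition function to approach the physical axis \cite{YL}. Without the Penner term all the zeros in $v$ are negative. This is a standard consequence of the Harer--Zagier formula \cite{HZ}, because the partition functions are Jensen polynomials of a Gaussian times a Laguerre polynomial \cite{PS}. (The transition of \cite{DZ} occurs in a continuation to $N\to0$.) Basu and Midha recently proved that the zeros are also real when chord diagrams are weighted by their number of crossings \cite{BM}. With the Penner term the zeros leave the real axis. The only earlier result on them known to me concerns $N=1$, where the generating function is a Kummer function whose zeros lie in a half-plane \cite{BMN}. This Letter gives a lower bound on the distance of the zeros from the physical axis, valid for all $L$, $N$ and $t''\ge0$, and shows that it is the best possible.

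The model is Eq.~(3) of \cite{GBD},
\begin{equation}
Z_L=\frac{\int d\sigma\, e^{-N\Tr V(\sigma)}\,\frac1N\Tr(1+\sigma)^L}{\int d\sigma\, e^{-N\Tr V(\sigma)}},
\qquad V(\sigma)=\frac{\sigma^2}{2v}-\frac{t''}{2}\log\sigma^2 ,
\end{equation}
where $\sigma$ is an $N\times N$ hermitian matrix and $v=e^{-1/T}$. Put
\[
\nu=Nt''/2,\qquad \kappa=\nu+\tfrac12 .
\]
Let $\psi_k(x)$ be $|x|^{\nu}e^{-x^2/2}$ times the $k$-th orthonormal polynomial of the weight $|x|^{2\nu}e^{-x^2}$, and define
\begin{equation}
\rho^{f}=\frac1N\sum_{k=0}^{N-1}\psi_k^2,\qquad
\rho^{e}=\frac1N\sum_{j=0}^{N-1}\psi_{2j}^2 .
\end{equation}
The first is the full spectral density of $\sigma\sqrt{N/2v}$ \cite{Mehta}. The second is the even density used in \cite{GBD}, whose parameter $N't'$ equals $\nu-\frac12$. The odd density is $\rho^e$ with $\nu+1$ in place of $\nu$, so it needs no separate treatment. For $\rho=\rho^f$ or $\rho^e$ consider
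\begin{equation}\label{Z}
Z(v)=\int_{-\infty}^{\infty}dx\,\rho(x)\prod_{i=1}^L\Big(1+h_i\sqrt{2v/N}\,x\Big),\qquad h_i\ge0 .
\end{equation}
This is a polynomial in $v$ of degree at most $L/2$, with nonnegative coefficients and $Z(0)=1$. The site weights $h_i$ allow pairing strengths $vh_ih_j$. The homopolymer has all $h_i=1$. It gives $Z_L$ for $\rho^f$, and for $\rho^e$ it gives the function $Z^e_L$ that is tabulated in \cite{GBD} at $\nu=1$.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $L,N\ge1$, $\nu\ge0$ and $h_i\ge0$. For both densities, $Z(v)\ne0$ whenever $\re v\ge0$.}

\medskip\noindent\textbf{Theorem 2.} \emph{Fix $N\ge1$, a non-integer $\nu>0$ and an angle $\alpha\in(\pi/2,\pi)$. There is $c_0>0$ such that, for all large $L$, each of $Z_L$ and $Z^e_L$ has at least $c_0L$ zeros, counted with multiplicity, in $|\arg v|<\alpha$.}

\medskip
In the plane of complex $1/T$, the zeros of $Z_L$ stay at distance $\pi$ from the real axis when $t''=0$. An arbitrarily weak repulsive Penner term lowers the infimum of this distance over $L$ to $\pi/2$, and no repulsive Penner term lowers it further.

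The proof of Theorem 1 works with $\int\rho\,e^{x^2/q}dx$, which is elementary for every $\nu$. The main step locates the zeros of this function after two first order differential operators have been applied to it. The passage from there to $Z$ uses the classical arguments behind the theorems of Laguerre and Hermite--Poulain \cite{RS}, together with a limit of Post--Widder type.

\section{Generating Functions}

\subsection{Recursions}

The recurrence for the generalized Hermite polynomials is \cite{Chi}
\begin{equation}\label{rec}
x\psi_k=\sqrt{b_{k+1}}\,\psi_{k+1}+\sqrt{b_k}\,\psi_{k-1},\qquad
b_k=\begin{cases}k/2,&k\text{ even},\\ k/2+\nu,&k\text{ odd}.\end{cases}
\end{equation}
The operator $x\partial_x+\frac12$ is antisymmetric and preserves parity. It raises the degree of the polynomial factor by two, acting as $-x^2$ on the leading term. Hence
\begin{equation}\label{lad}
(x\partial_x+\tfrac12)\psi_k=\sqrt{b_{k-1}b_k}\,\psi_{k-2}-\sqrt{b_{k+1}b_{k+2}}\,\psi_{k+2},
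\end{equation}
where terms with a negative index are omitted. For $|q|>1$ define
\[
R_k=\int\psi_k^2\,e^{x^2/q}dx,\qquad
Y_k=\sqrt{b_{k-1}b_k}\int\psi_{k-2}\psi_k\,e^{x^2/q}dx,\qquad
X_k=Y_{k+1}-Y_k ,
\]
with $Y_0=Y_1=0$, and let $\theta=-q\,d/dq$. Integrals of this kind have known hypergeometric forms \cite{HT,Bou}. Only the following relations, for $k\ge1$, are needed:
\begin{align}
X_k&=b_k(R_k-R_{k-1}),\label{r1}\\
\theta R_{k-1}&=X_{k-1}+X_{k},\label{r2}\\
(q-1)X_k&=Y_k+b_kR_{k-1},\qquad (q+1)X_k=Y_{k+1}+b_kR_k,\label{r3}\\
(\theta+1)Y_k&=b_{k-1}X_k+b_kX_{k-1}.\label{r4}
\end{align}

To obtain (\ref{r1}), evaluate $\int x\psi_{k-1}\psi_ke^{x^2/q}dx$ by applying (\ref{rec}) to either factor. For (\ref{r2}), use $\theta e^{x^2/q}=\frac x2\partial_xe^{x^2/q}$, integrate by parts and apply (\ref{lad}). Since also $\theta e^{x^2/q}=(x^2/q)e^{x^2/q}$,
\[
q(X_k+X_{k+1})=Y_k+(b_k+b_{k+1})R_k+Y_{k+2}=(Y_k+b_kR_k)+(Y_{k+1}+b_{k+1}R_{k+1}).
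\]
Induction from $k=0$ gives $qX_k=Y_k+b_kR_k$, which is (\ref{r3}). Finally, (\ref{r1}) and (\ref{r2}) give $\theta Y_k=\sum_{j=1}^{k-1}b_j(X_{j+1}-X_{j-1})$. This is (\ref{r4}), because $b_{j+1}-b_{j-1}=1$.

Equation (\ref{r1}) says that $Y_{k+1}-b_kR_k=Y_k-b_kR_{k-1}$. Subtracting the squared moduli of the two equations in (\ref{r3}) therefore gives $b_k\re(Y_{k+1}\bar R_k-Y_k\bar R_{k-1})=|X_k|^2\re q$. Summing over $k$ yields an identity of Christoffel--Darboux type,
\begin{equation}\label{flux}
\re(Y_{k+1}\bar R_k)=\xi\sum_{j=1}^k\frac{|X_j|^2}{b_j},\qquad \xi=\re q .
\end{equation}

\subsection{Stable functions}

Put $y=q/(q-1)$ and $\delta=y\,d/dy$. Then $y-1=1/(q-1)$ and $\delta=(q-1)\theta$. The half-plane $\xi>\frac12$ corresponds to $|y|>1$, and the points $q=1$ and $q=\infty$ correspond to $y=\infty$ and $y=1$.

A function $f$ is said to have \emph{degree} $d$ if $y^{-\kappa}f$ is a complex polynomial in $y$ of exact degree $d$. It is \emph{stable} if the zeros $y_1,\dots,y_d$ of this polynomial lie in $|y|\le1$. The branch of $y^\kappa$ cancels in ratios $f/g$ and in products $f\bar g$.

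One has $R_0=y^\kappa$ and $X_1=\kappa(y-1)y^\kappa$. By (\ref{r1}), (\ref{r3}) and induction, $R_k$, $X_k$ and $Y_{k+1}$ have degree $k$ and positive leading coefficient for $k\ge1$. In particular they continue analytically, and (\ref{r1})--(\ref{flux}) hold for all $q\ne0,1$. By (\ref{flux}), $Y_k+b_kR_{k-1}\ne0$ for $k\ge2$ and $\xi>0$. So every $X_k$ with $k\ge1$ is stable.

If $f$ is stable of degree $d$, then at every point with $|y|\ge1$ and $f\ne0$,
\begin{equation}\label{GL}
\re\frac{\delta f}{f}=\kappa+\sum_{i=1}^d\re\frac{1}{1-y_i/y}\ \ge\ \kappa+\frac d2 .
\end{equation}
On the line $\xi=\frac12$ one has $q-1=-\bar q$, so that $\delta=|q|^2d/dq$. There (\ref{GL}) becomes
\begin{equation}\label{GL2}
\tfrac12\,\partial_\xi|f|^2\ \ge\ \Big(\kappa+\frac d2\Big)\frac{|f|^2}{|q|^2}.
\end{equation}

\section{Zeros of the partition function}

The two densities are treated together, with the notation of Table~\ref{t1}. In both cases $b_k=e_k$ for even $k$, $b_k=e_k+a$ for odd $k$, and $\kappa+K/2=a+n+\frac12$. Put $b=b_{2n}$, so that $b\ge n$. The function
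\[
\Psi=n\int\rho\,e^{x^2/q}dx
\]
has degree $K-1$.

\begin{table}[h]
\caption{\label{t1}Notation for the two densities.}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline\hline
$\rho$ & $n$ & $K$ & $a$ & $e_k$ & $\omega$ & $\Psi$\\ \hline
$\rho^e$ & $N$ & $2n-1$ & $\nu-\frac12$ & $\lceil k/2\rceil$ & $0$ & $\sum_{j<N}R_{2j}$\\
$\rho^f$ & $N/2$ & $2n$ & $\nu$ & $k/2$ & $\frac12$ & $\frac12\sum_{k<N}R_k$\\
\hline\hline
\end{tabular}
\end{table}

\noindent\textbf{Proposition.} \emph{Let $\nu\ge0$. For $\rho^f$ with $N\le3$ and for $\rho^e$ with $N\le2$, the function $\Psi$ is stable. In all other cases $U=(\theta+\frac12)(\theta+\frac32)\Psi$ is stable.}

\subsection{Small $N$}

The recursions give $R_1=yR_0$ and $R_2=[y^2+\kappa(y-1)^2]R_0$. In the listed cases $\Psi/R_0$ is therefore a constant multiple of one of
\[
1,\qquad 1+y,\qquad (1+\kappa)(1+y^2)+(1-2\kappa)y,\qquad (1+\kappa)(1+y^2)-2\kappa y .
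\]
The two quadratics are palindromic and have negative discriminant. So all the zeros lie on $|y|=1$.

\subsection{Larger $N$}

Now $n\ge2$, and $n\ge3$ for $\rho^e$. The plan is to construct a stable function $W$ with $\re(U/W)>0$.

\subsubsection{Three identities}

Let $\sum'$ denote the sum over $1\le k\le2n$ in which the term $k=2n$ is multiplied by $\omega$. Define
\[
S={\sum}'X_k,\qquad R=(1-\omega)R_{2n-1}+\omega R_{2n},\qquad D={\sum}'\frac{|X_k|^2}{b_k}.
\]
Both $S$ and $R$ have degree $K$ and positive leading coefficient. By (\ref{r2}), $\theta\Psi=S$, and so $U=\theta S+2S+\frac34\Psi$.

(i) Summation by parts with (\ref{r1}) gives
\begin{equation}\label{i1}
\Psi=nR-{\sum}'e_kX_k/b_k .
\end{equation}

(ii) Equation (\ref{flux}) gives
\begin{equation}\label{i2}
\re(S\bar R)=\xi\sum_{k=1}^{2n-1}\frac{|X_k|^2}{b_k}+\omega\Big(\xi-\frac12\Big)\frac{|X_{2n}|^2}{b}.
\end{equation}
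For $\rho^f$ this uses $S\bar R=\frac12(Y_N\bar R_{N-1}+Y_{N+1}\bar R_N)-|X_N|^2/(4b)$. The right side of (\ref{i2}) is positive for $\xi\ge\frac12$, $q\neq1$. Hence $S$ and $R$ are stable.

(iii) Equations (\ref{r2}), (\ref{r3}) and (\ref{r4}) give
\begin{equation}\label{i3}
(\theta+1)S=b\,\theta R+J,\qquad
J=\begin{cases}aX_{2n}=a(S+bR)/(q-1)&\text{for }\rho^e,\\ (-1)^NaX_{2n}=(-1)^Na(S+bR)/q&\text{for }\rho^f.\end{cases}
\end{equation}
The first case uses $b_{2n-1}=b+a$. The second uses $b_{N-1}+b_{N+1}-2b_N=2(-1)^Na$.

\subsubsection{An estimate on the line $\xi=\frac12$}

Let $\lambda\in(0,1]$ be a parameter, to be fixed below. Choose $c>0$ so that
\begin{equation}\label{c}
\Big(1-\frac{3\lambda}4\Big)c+\frac{bc}{b+c}=\frac{3n}4 .
\end{equation}
The left side increases from $0$ and is at least $3n/4$ at $c=n$. So $c$ exists and $c\le n\le b$. Put
\[
p=\frac b{b+c},\qquad \gamma=1+p-\frac{3\lambda}4=\frac{3n}{4c},\qquad E=S+cR,\qquad W=\frac E{q-1}.
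\]
Equation (\ref{i3}) is equivalent to $\theta S=p\,\theta E+(1-p)(J-S)$. Together with (\ref{i1}) this gives
\begin{equation}\label{dec}
U=p\,\theta E+\gamma E+(1-p)J-\tfrac34\,\Delta,\qquad \Delta={\sum}'(e_k-\lambda b_k)X_k/b_k .
\end{equation}

On the line $\xi=\frac12$ one has $\bar W=-\bar E/q$. Let $\phi=2c\re(S\bar R)/|E|^2$, which lies in $[0,\frac12]$. The four terms of (\ref{dec}) are estimated in turn.

(i) One has $\re(\bar W\theta E)=\frac12\partial_\xi|E|^2$ and $|E|^2=|S|^2+c^2|R|^2+2c\re(S\bar R)$. Differentiate (\ref{i2}) and apply (\ref{GL2}) to each $X_k$. Since $\kappa+k/2\ge a+1$,
\[
\partial_\xi\re(S\bar R)\ \ge\ D+2(a+1)\re(S\bar R)/|q|^2 .
\]
Applying (\ref{GL2}) to $S$ and $R$ as well gives
\[
\re(\bar W\theta E)\ \ge\ \big[(a+n+\tfrac12)(1-\phi)+(a+1)\phi\big]|W|^2+cD .
\]

(ii) $\re(E\bar W)=-\frac12|W|^2$.

(iii) By (\ref{i3}), $(1-p)|J|=p|a|\,|(c/b)S+cR|/|q|$. Since $c\le b$, one has $|(c/b)S+cR|^2\le[1-(1-c/b)\phi]\,|E|^2$. Hence
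\[
(1-p)|J|\ \le\ p|a|\big[1-\tfrac12(1-c/b)\phi\big]|W| .
\]

(iv) By the Cauchy--Schwarz inequality, $|\Delta|^2\le MD$, where $M={\sum}'(e_k-\lambda b_k)^2/b_k$.

Adding the four estimates,
\begin{align}
\re(U\bar W)&\ge A|W|^2+pcD-\tfrac34\sqrt{MD}\,|W|,\label{main}\\
A&=p\Big[n+a-|a|-\Big(n-\frac12-\frac{|a|}2\Big(1-\frac cb\Big)\Big)\phi\Big]-\frac12+\frac{3\lambda}8 .\label{A}
\end{align}
By (\ref{i2}), $W\ne0$ on the line. So the right side of (\ref{main}) is positive provided that
\begin{equation}\label{cond}
4pcA>\tfrac9{16}M .
\end{equation}

\subsubsection{Choice of $\lambda$}

Suppose first that $a<0$. Then $\rho=\rho^e$, $a\ge-\frac12$ and $b=n\ge3$. Take $\lambda=1$, so that $c=n$ and $p=\frac12$. Equation (\ref{A}) gives $A\ge\frac n4-\frac12\ge\frac14$. Also $M=a^2\sum_{j=1}^n(j+a)^{-1}\le n/2$. Thus $4pcA\ge n/2$, and (\ref{cond}) holds.

For $a\ge0$ take $\lambda=n/(n+a)$. For both densities
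\[
{\sum}'e_k=n^2,\qquad {\sum}'b_k=n(n+a),\qquad {\sum_{k\ \rm even}}'e_k\le n^2/2 .
\]
The first two sums give $M=\sum'e_k^2/b_k-\lambda\sum'e_k$. For odd $k$ one has $e_k^2/b_k\le\lambda e_k$, because $e_k\le n$. Hence $M\le(1-\lambda)n^2/2$. As $4c=3n/\gamma$, condition (\ref{cond}) follows from
\begin{equation}\label{cond2}
\frac p\gamma\cdot\frac An>\frac3{32}(1-\lambda).
\end{equation}
The following bounds are available.

(i) Always $p\ge\frac12$, and the square bracket in (\ref{A}) is at least $\frac n2+\frac14$.

(ii) If $\lambda\le\frac12$, the left side of (\ref{c}) is at least $3n/4$ at $c=3n/5$. So $c\le3n/5$, $p\ge\frac58$ and $1-c/b\ge\frac25$.

(iii) If $\lambda\le\frac13$, then $a\ge2n$. The square bracket is then at least $n-\frac12(\frac{3n}5-\frac12)=\frac{7n}{10}+\frac14$.

The ratio $p/\gamma=p/(1+p-3\lambda/4)$ increases with $p$ and with $\lambda$. These facts give Table~\ref{t2}. In every row the product of the bounds for $p/\gamma$ and $A/n$ exceeds the last entry, which proves (\ref{cond2}).

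\begin{table}[h]
\caption{\label{t2}Bounds for $a\ge0$ and $n\ge2$.}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline\hline
$\lambda$ & $p/\gamma\ge$ & $A\ge$ & $A/n\ge$ & $\frac3{32}(1-\lambda)\le$\\ \hline
$[1/2,1]$ & $4/9$ & $n/4-3/16$ & $5/32$ & $3/64$\\
$[1/3,1/2]$ & $5/11$ & $5n/16-7/32$ & $13/64$ & $1/16$\\
$(0,1/3]$ & $5/13$ & $7n/16-11/32$ & $17/64$ & $3/32$\\
\hline\hline
\end{tabular}
\end{table}

Thus $\re(U/W)>0$ on the line $\xi=\frac12$. The ratio $U/W$ is rational in $q$. It is finite at $q=1$, since $U$ and $W$ both have degree $K+1$. By (\ref{i2}) it is finite at the other points with $\xi\ge\frac12$. At $q=\infty$ one has $U=3n/4$ and $E=c$. Hence $U/W-\gamma(q-\frac12)$ is bounded in the half-plane, and by the minimum principle its real part is nonnegative there. So $U/W\ne0$ for $\xi>\frac12$, and the Proposition is proved. $\square$

\subsection{Proof of Theorem 1}

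Define $f_0=\Psi/n$ and $f_{j+1}=(\theta+j+\frac12)f_j/(j+\frac12)$. Then $f_j$ has degree $K-1+j\ge j$, and $f_j=1$ at $y=1$. If $f_j$ is stable, (\ref{GL}) shows that for $|y|>1$
\[
\re\frac{(q-1)(\theta+j+\frac12)f_j}{f_j}\ \ge\ \kappa+\frac j2-\frac12\Big(j+\frac12\Big)>0 ,
\]
so $f_{j+1}$ is stable. By the Proposition, $f_j$ is stable for every $j\ge2$.

Let $\re\tau\ge0$, and let $f$ be stable of degree at least $j$ and nonzero at $y=1$. By (\ref{GL}), $(\delta/j+\tau)f$ is stable of the same degree, and at $y=1$ its modulus is at least half that of $f$. Consequently, for any $\tau_1,\dots,\tau_m$ with nonnegative real parts,
\begin{equation}\label{low}
\Big|\prod_{i=1}^m(\delta/j+\tau_i)\,f_j\Big|_{y=1}\ \ge\ 2^{-m}.
\end{equation}

Put $z=j/q$ and $\mu_l=\int\rho\,x^{2l}dx$, and write $(s)_l=s(s+1)\cdots(s+l-1)$. Then
\[
f_j=\sum_{l\ge0}\frac{\mu_l}{l!\,(\frac12)_l}\,\frac{(j+\frac12)_l}{j^l}\,z^l,\qquad \frac\delta j=\Big(1-\frac zj\Big)\partial_z .
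\]
Only the coefficients with $l\le m$ enter (\ref{low}). Letting $j\to\infty$ therefore gives
\begin{equation}\label{low2}
\Big|\prod_{i=1}^m(\partial_z+\tau_i)\,g\Big|_{z=0}\ \ge\ 2^{-m},\qquad g(z)=\sum_{l\ge0}\frac{\mu_l\,z^l}{l!\,(\frac12)_l}.
\end{equation}

Let $H_l$ be the elementary symmetric polynomial of degree $2l$ in $h_1,\dots,h_L$. The polynomial $B(u)=\sum_l(2l-1)!!\,H_lu^l$ enumerates the matchings of the complete graph with edge weights $h_ih_j$, where $u$ marks the number of edges. The Heilmann--Lieb theorem states that, for nonnegative edge weights, such a polynomial has only negative real zeros \cite{HL}. So $B(u)=\prod_{i=1}^m(1+r_iu)$ with all $r_i>0$. Since $(2l-1)!!=2^l(\frac12)_l$, for $v\ne0$
\[
Z(v)=\sum_lH_l\,\mu_l\Big(\frac{2v}N\Big)^l
=B\Big(\frac vN\partial_z\Big)g\,\Big|_{z=0}
=\prod_{i=1}^m\frac{r_iv}N\Big(\partial_z+\frac N{r_iv}\Big)g\,\Big|_{z=0}.
\]
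If $\re v\ge0$, this is nonzero by (\ref{low2}). $\square$

\medskip
Some condition on the coupling is necessary, although the integral converges for all $\nu>-\frac12$. For $N=1$,
\[
Z_6=1+15\kappa(2v)+15\kappa(\kappa+1)(2v)^2+\kappa(\kappa+1)(\kappa+2)(2v)^3 .
\]
By the Routh--Hurwitz criterion this cubic has zeros with $\re v>0$ when $0<\kappa<1/112$.

\section{Asymptotic Analysis of the zeros}

Here $N$ and $\nu\ge0$ are fixed and all $h_i=1$. Either density has the form $\rho(x)=|x|^{2\nu}e^{-x^2}P(x^2)$, where the polynomial $P$ is bounded below by a positive constant on $[0,\infty)$. Put
\[
v=\frac{Nu}{2L},\qquad u=\tau^2,\qquad F_L(u)=\frac1L\ln|Z(v)| .
\]
Then $Z=I_++I_-$, with $I_\pm=\int_0^\infty\rho(x)(1\pm\tau x/\sqrt L)^Ldx$.

\subsection{Growth bounds}

The inequality $|1+\tau x/\sqrt L|^L\le e^{L|u|/2+x^2/2}$ gives, uniformly in complex $u$,
\begin{equation}\label{up}
F_L(u)\le|u|/2+O(1/L).
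\end{equation}
At $u=1$ the sum of the two integrands is nonnegative. Keeping only the range $\sqrt L/4\le x\le\sqrt L/4+1$ gives
\begin{equation}\label{lo}
\liminf_{L\to\infty}F_L(1)\ \ge\ \ln\tfrac54-\tfrac1{16}>0.16 .
\end{equation}

\subsection{Proof of Theorem 2}

Just beyond the imaginary $u$ axis, the integral is dominated by the singularity of $\rho$ at $x=0$. To see this, choose $\chi$ with $\frac\pi2-\frac\alpha2<\chi<\frac\pi4$. Let $\tau$ lie in the nonempty open set
\begin{equation}\label{set}
\frac\pi2-\chi<\arg\tau<\frac\alpha2,\qquad 0<|\tau|^2<2\cos2\chi .
\end{equation}
The substitution $x=r/\sqrt L$ gives
\[
L^{\kappa}I_\pm=\int_0^\infty r^{2\nu}P(r^2/L)\,e^{-r^2/L}\,(1\pm\tau r/L)^L\,dr .
\]
In $I_+$ the contour can be rotated to the ray $\arg r=\chi$, because $\chi<\pi/4$. In $I_-$ it is left on the real axis. On each contour $\re(\pm\tau r)$ is then a negative multiple of $|r|$.

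By (\ref{set}) and the inequality $|1+\zeta|\le e^{\re\zeta+|\zeta|^2/2}$, each integrand is bounded, uniformly in $L$, by a constant times $|r|^{2\nu}(1+|r|^2)^{\deg P}e^{\re(\pm\tau r)}$. Dominated convergence gives
\begin{equation}
L^\kappa Z\ \longrightarrow\ P(0)\,\Gamma(2\nu+1)\big[(e^{-i\pi}\tau)^{-2\nu-1}+\tau^{-2\nu-1}\big]
=\frac{P(0)\,\Gamma(2\nu+1)}{\tau^{2\nu+1}}\,(1-e^{2\pi i\nu}).
\end{equation}
This limit is nonzero because $\nu$ is not an integer. Hence $F_L\to0$ pointwise on a nonempty open subset of the sector $\Sigma=\{u\neq0:|\arg u|<\alpha\}$.

Suppose that, along some sequence of lengths, $Z$ has only $o(L)$ zeros in $\Sigma$. The functions $F_L$ are subharmonic. They are locally bounded above by (\ref{up}), uniformly in $L$, and $F_L(0)=0$. Such a sequence has a subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function $F$, and along it $\limsup F_L\le F$ everywhere (Theorem 4.1.9 of \cite{Hor}).

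The Laplacian of $F_L$ is $2\pi/L$ times the counting measure of the zeros, so $F$ is harmonic in $\Sigma$. It vanishes on an open subset of $\Sigma$, and hence on all of $\Sigma$. This contradicts (\ref{lo}). $\square$

\section{Specific Heat}

Put $\ell=\ln v=-1/T$. The specific heat is $C=T^{-2}\partial_\ell^2\ln Z$.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $\nu\ge0$ and $h_i\ge0$, and take either density.}

\emph{(i) For all $L,N\ge1$, all real $\ell$ and all integers $r\ge2$,}
\begin{equation}\label{cum}
|\partial_\ell^r\ln Z|\ \le\ \frac L4\,(r-1)!\,\Big(\frac2\pi\Big)^{r-2}.
\end{equation}
\emph{In particular $C\le L/(4T^2)$.}

\emph{(ii) Let $N$, $\nu$ and the $h_i$ depend on $L$ in any way. Every pointwise limit of $L^{-1}\ln[Z(e^\ell)/Z(1)]$ on the real $\ell$ axis extends analytically to $|\im\ell|<\pi/2$.}

\emph{(iii) For the homopolymer with $N$ and $\nu$ fixed and $L$ large, $C>L/(100T^2)$ at some temperature with $\ln(2L/N)\le1/T\le\ln(2L/N)+6$.}

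\medskip\noindent\emph{Proof.} (i) By Theorem 1 the zeros can be written $v_j=e^{\ell_j}$ with $\pi/2<\im\ell_j<3\pi/2$. There are at most $L/2$ of them. The partial fraction expansion of $\coth$ gives
\[
|\partial_\ell^r\ln(1-e^{\ell-\ell_j})|=(r-1)!\,\Big|\sum_{k\in\mathbb Z}(\ell-\ell_j-2\pi ik)^{-r}\Big|
\le(r-1)!\sum_{k\in\mathbb Z}|\im\ell_j+2\pi k|^{-r}.
\]
The last sum is convex in $\im\ell_j$ and symmetric about $\pi$. It is therefore at most its value at $\pi/2$, which is $(2/\pi)^r(1+3^{-r}+5^{-r}+\cdots)\le(2/\pi)^r\pi^2/8$. Summing over $j$ gives (\ref{cum}).

(ii) In the strip, $|v-v_j|\ge\re v=|v|\cos(\im\ell)$. Hence $|L^{-1}\partial_\ell\ln Z|\le1/(2\cos\im\ell)$. The functions in question vanish at $\ell=0$, so they are locally uniformly bounded in the strip, and Vitali's theorem applies.

(iii) Since $F_L\ge0$ for $u>0$, Eqs.~(\ref{up}) and (\ref{lo}) give $F_L(1)-2F_L(e^{-3})+F_L(e^{-6})>0.1$ for large $L$. This second difference equals $9L^{-1}\partial_\ell^2\ln Z$ at some point with $-6\le\ln u\le0$. $\square$

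\medskip
Each derivative of $C$ with respect to $T$ is a linear combination of the quantities in (\ref{cum}), with coefficients that are polynomials in $1/T$. At a given positive temperature it is therefore at most a constant times $L$, whatever the values of $N$ and $t''\ge0$. Part (iii) shows that the bound on $C$ has the right order in both $L$ and $T$. At fixed $N$ and $t''$, the ratio $C/L$ reaches the order $(\ln L)^2$ at a temperature of order $1/\ln L$. This is consistent with the drift of the kink to lower temperatures reported in \cite{GBD}.

\section{Conclusions}

For the one-matrix model of RNA with Penner coupling $t''\ge0$, three facts have been proved. (i) All zeros of the partition function lie in $\re v<0$, at every length and matrix size. (ii) When $Nt''/2$ is not an integer, no wider sector is free of zeros for all lengths, even after discarding $o(L)$ of them. (iii) No joint limit in $L$, $N$ and $t''$ produces a singularity of the free energy per base, normalized as in Theorem 3, at positive temperature. These results do not cover a symmetry-breaking source, as used in the tapping analysis of \cite{GBD}, or pairing strengths that are not of the product form $vh_ih_j$. For a fixed positive integer $Nt''/2$, which includes the case tabulated in \cite{GBD}, Theorems 1 and 3 hold but the best angle is left open.

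\end{document}
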